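# Minimax Optimal Algorithms for Generalized Linear Bandits with Heavy-tailed Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the minimax regret of generalized linear bandits when the noise has only a bounded conditional $(1+\epsilon)$-th moment, $\epsilon\in(0,1]$. With dimension $d$ and horizon $T$, the best existing bound is $\widetilde O(dT^{\frac1{1+\epsilon}})$. We give two online algorithms with regret $\widetilde O(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$ for changing decision sets and possibly asymmetric noise. We also prove a matching lower bound. For smooth links and $T$ larger than a polynomial in $d$, the minimax expected regret is

$$\Theta\Big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}(\log T)^{\frac{\epsilon}{1+\epsilon}}\,T^{\frac1{1+\epsilon}}\Big).$$

For linear bandits with fixed arms and i.i.d. rewards, we prove the lower bound $\widetilde\Omega(d^{\frac{1+2\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}})$. For every $\epsilon<1/2$, this disproves a conjecture of Tajdini, Scarlett and Jamieson.

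## 1 Introduction

In a bandit problem, an agent repeatedly chooses an arm and sees the reward of that arm only. When arms are described by features, a standard model is the generalized linear bandit (GLB). At round $t$ the agent is offered a set $\mathcal D_t\subset\mathbb R^d$, plays $x_t\in\mathcal D_t$, and observes

$$y_t=\mu(x_t^\top\theta_*)+\eta_t,$$

where $\theta_*$ is unknown, $\mu$ is a known link function, and $\eta_t$ is noise. The identity link gives the stochastic linear bandit (SLB). Writing $\tilde x_t$ for the best arm of $\mathcal D_t$, the regret is

$$R(T)=\sum_{t=1}^T\big(\mu(\tilde x_t^\top\theta_*)-\mu(x_t^\top\theta_*)\big).$$

Rewards such as financial returns can have infinite variance, which motivates assuming only a bounded $(1+\epsilon)$-th moment. Under this assumption, Xue et al. (2023) obtained regret $O(d(\log T)^{\frac{1+2\epsilon}{1+\epsilon}}T^{\frac1{1+\epsilon}})$ with an online algorithm. Later algorithms for GLB, and for SLB with changing arms, have kept the linear dependence on $d$.

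That dependence was believed to be optimal because of a lower bound of Shao et al. (2018). However, Tajdini et al. (2025) pointed out that the moment in that construction grows with $d$. For SLB with fixed arms and a constant moment, they placed the exponent of $d$ between $\frac{2\epsilon}{1+\epsilon}$ and $\frac{1+3\epsilon}{2(1+\epsilon)}$, and conjectured that the smaller value is correct. Table 1 compares these results with ours.

**Table 1:** The factor multiplying $T^{\frac1{1+\epsilon}}$ for a constant moment, omitting $\log d$ and $\log T$. Rows with fixed arms assume i.i.d. rewards for each arm.

| | Upper bound | Lower bound | Arms | Model |
|---|---|---|---|---|
| Xue et al. (2023), Zheng et al. (2026) | $d$ | – | changing | GLB |
| Huang et al. (2023), Wang et al. (2025) | $d$ | – | changing | SLB |
| Tajdini et al. (2025) | $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$ | $d^{\frac{2\epsilon}{1+\epsilon}}$ | fixed | SLB |
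| Theorems 2–4 | $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$ | $d^{\frac{1+3\epsilon}{2(1+\epsilon)}}$ | changing | GLB |
| Theorem 5 | – | $d^{\frac{1+2\epsilon}{2(1+\epsilon)}}$ | fixed | SLB |

Our contributions are the following.

- We give an optimistic algorithm, CRCM, that improves the regret of Xue et al. (2023) by a factor $d^{\frac{1-\epsilon}{2(1+\epsilon)}}$ at the same cost per round. A randomized algorithm, GDCM, saves a further $\sqrt{\log T}$.
- We prove that GDCM is minimax optimal in $d$ and $T$, including the logarithm, in the model of Xue et al. (2023). The same power of $d$ is necessary on the fixed unit ball if the noise law may depend on the past.
- For $K$ fixed arms with i.i.d. rewards, we show that the bound $\widetilde O(\sqrt d(\log K)^{\frac\epsilon{1+\epsilon}}T^{\frac1{1+\epsilon}})$ of Tajdini et al. (2025) is tight for $\mathrm{poly}(d)\le K\le e^{c\sqrt d}$. The largest such $K$ disproves their conjecture for $\epsilon<1/2$.

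## 2 Related Work

We write $\|x\|$ for the Euclidean norm and $\|x\|_A=\sqrt{x^\top Ax}$. Throughout,

$$p=1+\epsilon,\qquad q=\frac{1+\epsilon}{\epsilon}\ge2,\qquad\text{so that}\qquad\frac1p+\frac1q=1,\qquad\frac12+\frac1q=\frac{1+3\epsilon}{2(1+\epsilon)}.$$

### 2.1 Generalized Linear Bandits

Filippi et al. (2010) introduced GLB and obtained $\widetilde O(d\sqrt T)$ regret for bounded rewards. Zhang et al. (2016) and Jun et al. (2017) removed the need to store the history by using the online Newton step (ONS) of Hazan et al. (2007). For the logistic link, Faury et al. (2020) used local slopes to remove the minimum slope $\kappa$ from the leading term. For light-tailed SLB with changing arms, Li et al. (2019) showed that an extra factor $\sqrt{\log T}$ is unavoidable.

An alternative to optimism is to play arms with probabilities inversely related to their estimated gaps (Abe and Long, 1999; Foster et al., 2020). The sampling rule of GDCM is the reweighted optimal design of Foster et al. (2021) and Zhu et al. (2022).

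### 2.2 Bandit Learning with Heavy-tailed Rewards

Bubeck et al. (2013) studied heavy-tailed multi-armed bandits, and our hard reward laws are built from their two-point distributions. Medina and Yang (2016) extended the problem to SLB, and Shao et al. (2018) found the optimal power of $T$. Xue et al. (2023) gave two GLB algorithms: CRTM, which assumes a raw moment bound, and CRMM, which assumes a central moment bound and symmetric noise.

Huber regression gives bounds that adapt to per-round moments (Huang et al., 2023; Wang et al., 2025) and tolerate corruption (Tani and Futami, 2026). Zheng et al. (2026) extended this approach to self-concordant links, with a leading term free of $\kappa$. For a constant moment, all these bounds are $\widetilde O(dT^{1/p})$. The better rate of Tajdini et al. (2025) comes from phased elimination, for fixed arms and the identity link.

We treat the bias of clipping as a misspecification error, in the spirit of Lattimore et al. (2020). Nearly orthogonal arms, which we use in Theorem 5, appear in the misspecification lower bounds of that paper and of Du et al. (2020). Adaptively chosen covariates, which we use in Theorem 4, also drive the regression lower bound of Lattimore (2023).

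## 3 Algorithms

This section states the model and presents two algorithms that share one estimator. All proofs are in the supplementary material.

### 3.1 Learning Model

Each $\mathcal D_t$ is nonempty and compact, and may depend on the past. Let $\mathcal G_{t-1}$ be generated by everything observed before $y_t$, including $\mathcal D_t$ and $x_t$. For known $\epsilon$ and $v>0$, the noise satisfies

$$\mathrm E[\eta_t\mid\mathcal G_{t-1}]=0,\qquad\mathrm E[|\eta_t|^p\mid\mathcal G_{t-1}]\le v.\tag{1}$$

A raw moment bound $\mathrm E[|y_t|^p\mid\mathcal G_{t-1}]\le u$ gives $v=4u$. Thus (1) covers the settings of both CRTM and CRMM.

**Assumption 1.** We have $\|\theta_*\|\le S$, and $\|x\|\le1$ for all $x\in\mathcal D_t$.

**Assumption 2.** The link is continuous on $[-S,S]$ and differentiable in its interior, with $0<\kappa\le\mu'\le L$ and $|\mu|\le U$.

### 3.2 Clipping

Clipping at level $h$ leaves a bias of about $vh^{-\epsilon}$ and a variance of about $vh^{1-\epsilon}$. In the squared confidence radius, the variance is multiplied by $d$ and the squared bias by $T$. These terms balance at $h\approx(vT/d)^{1/p}$. In a typical round CRTM truncates at order $T^{1/p}$, which accounts for its larger power of $d$.

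For $\delta\in(0,1)$, define

$$\ell=\ln\frac3\delta,\quad\Lambda=2d\ln\Big(1+\frac Td\Big),\quad N=\Lambda+\ell\sqrt\Lambda,\quad h=\Big(\frac{vT}N\Big)^{1/p},\quad B=\frac{hN}{\sqrt T}+\frac{2UN}{\sqrt\Lambda}.$$

Since $1\le\Lambda\le2T$, for constant $\delta$ we have

$$B\sqrt T=O\big((v^{1/p}+U)\Lambda^{1/q}T^{1/p}\big).\tag{2}$$

For general $\delta$ the bound grows by at most a factor $O(\ell)$. The estimator also uses a weight function $\omega$ satisfying

$$\kappa\le\omega(z)\le\frac{\mu(z')-\mu(z)}{z'-z}\qquad\text{for all distinct }z,z'\in[-S,S].\tag{3}$$

The choice $\omega\equiv\kappa$ is always valid.

**Algorithm 1: Confidence Region with Clipped Mean (CRCM)**

Set $\hat\theta_1=0$ and $V_1=(U/S)^2I_d$. For $t=1,\dots,T$:

1. Play $x_t\in\arg\max_{x\in\mathcal D_t}\{x^\top\hat\theta_t+7B\|x\|_{V_t^{-1}}\}$ and observe $y_t$.
2. Set $\bar x_t=\omega(x_t^\top\hat\theta_t)x_t$, $\ \beta_t=\|\bar x_t\|_{V_t^{-1}}$ and $h_t=h/\sqrt{1+T\beta_t^2/\Lambda}$.
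3. Let $\tilde y_t$ be the point of $[-U-h_t,U+h_t]$ closest to $y_t$.
4. Set $V_{t+1}=V_t+\bar x_t\bar x_t^\top$ and
$$\hat\theta_{t+1}=\arg\min_{\|\theta\|\le S}\ \tfrac12\|\theta-\hat\theta_t\|_{V_{t+1}}^2+\big(\mu(x_t^\top\hat\theta_t)-\tilde y_t\big)\bar x_t^\top\theta.$$

As in CRTM, a round needs one optimistic maximization, one rank-one update and one projection, and no history is stored. The next theorem controls both the confidence region and the prediction errors $\alpha_t=x_t^\top(\hat\theta_t-\theta_*)$.

**Theorem 1.** Suppose (1), (3) and Assumptions 1–2 hold, and steps 2–4 are run with any rule for choosing arms. With probability at least $1-\delta/3$,

$$\|\hat\theta_{t+1}-\theta_*\|_{V_{t+1}}^2+\frac{\kappa^2}2\sum_{\tau=1}^t\alpha_\tau^2\le49B^2\qquad\text{for all }0\le t\le T.$$

Moreover, $\kappa^2\,\mathrm E\sum_{t=1}^T\alpha_t^2\le17B^2$.

The confidence region leads to the following regret bound.

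**Theorem 2.** Under the same conditions, with probability at least $1-\delta$, CRCM satisfies

$$R(T)\le\frac{14L}\kappa B\sqrt{\Lambda T}=\widetilde O\Big(d^{\frac{1+3\epsilon}{2(1+\epsilon)}}T^{\frac1{1+\epsilon}}\Big).$$

If also $|\mu''|\le M\mu'$ on $[-S,S]$, then $\omega(z)=\max\{\kappa,\mu'(z)/(1+2MS)\}$ satisfies (3). With this choice and the same probability,

$$R(T)\le14(1+2MS)B\sqrt{\Lambda T}+98MLB^2\Lambda/\kappa^2.$$

**Remark:** The exponent of $d$ is below one for every $\epsilon<1$, and tends to $1/2$ as $\epsilon\to0$. The noise need not be symmetric. In the second bound, the last term grows like $T^{\frac{1-\epsilon}{1+\epsilon}}$. The leading term is therefore free of $\kappa$, as in Zheng et al. (2026), and has a smaller power of $d$ when $\epsilon<1$.

### 3.3 Gap-weighted Design

Our second algorithm replaces $\sqrt\Lambda$ by $\sqrt d$. It relies on the theorem of Kiefer and Wolfowitz (1960): every nonempty compact $\mathcal X\subset\mathbb R^d$ carries a finitely supported distribution $\lambda$, called an optimal design, such that

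$$(x^\top w)^2\le d\,\mathrm E_{z\sim\lambda}(z^\top w)^2\qquad\text{for all }x\in\mathcal X,\ w\in\mathbb R^d.\tag{4}$$

**Algorithm 2: Gap-weighted Design with Clipped Mean (GDCM)**

Initialize as in CRCM and set $r=6B\sqrt{d/T}/\kappa$. For $t=1,\dots,T$:

1. Find $\hat x_t\in\arg\max_{x\in\mathcal D_t}x^\top\hat\theta_t$, and let $G_t(x)=(\hat x_t-x)^\top\hat\theta_t$.
2. Draw an arm $x\in\mathcal D_t$ according to an optimal design for the rescaled vectors $x/\sqrt{1+G_t(x)/r}$.
3. Play $x$ with probability $r/(r+G_t(x))$, and play $\hat x_t$ otherwise.
4. Observe $y_t$ and perform steps 2–4 of CRCM.

**Theorem 3.** Under the conditions of Theorem 1, GDCM satisfies

$$\mathrm E[R(T)]\le\frac{20L}\kappa B\sqrt{dT},$$

and $R(T)\le\frac{36L}\kappa B\sqrt{dT}$ with probability at least $1-\delta$.

**Remark:** Taking $\delta=1/2$ and using (2), the expected regret is $O(d^{\frac12+\frac1q}(\log T)^{\frac1q}T^{\frac1p})$. The price of the better logarithm is one design computation per round.

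## 4 Lower Bounds

In this section $S=1$, and $c_\epsilon>0$ denotes a constant that depends only on $\epsilon$. Let $T_0=d^{1+q/2}$, the horizon at which $d^{\frac12+\frac1q}T^{\frac1p}$ equals $T$. The lower bounds apply to all algorithms, including randomized ones.

### 4.1 Martingale Noise

The rate $d^{\frac12+\frac1q}$ has a simple explanation. A mean of size $\Delta$ can be carried by an event of probability $\Delta^q$, so one reward reveals only about $\Delta^q$ nats. If the coordinates of $\theta_*$ have size $\Delta$, the agent needs $d/\Delta^q$ rounds to learn them, and loses $\sqrt d\Delta$ in each round.

The difficulty is that a partly informed agent can find arms whose means are much larger than $\Delta$, and these arms reveal information faster. We prevent this by centering the problem at the posterior mean. We also choose reward laws that keep the posterior log-concave, which controls its higher moments.

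**Theorem 4.** Let $d\ge2$ and $T\ge T_0$, and fix any algorithm.

(a) For the identity link, there is an instance with
$$\mathrm E[R(T)]\ge c_\epsilon\,d^{\frac12+\frac1q}\big(\ln(eT/T_0)\big)^{\frac1q}T^{\frac1p}.$$
Its decision sets depend only on past arms and rewards. The conditional law of each reward depends only on its mean and has raw $p$-th moment at most $1$, so (1) holds with $v=4$.

(b) For the identity link, there is an instance in which every $\mathcal D_t$ is the unit ball, (1) holds with $v=4$, and
$$\mathrm E[R(T)]\ge c_\epsilon\,d^{\frac12+\frac1q}T^{\frac1p}.$$

(c) Let $\mu$ satisfy Assumption 2 and $|\mu''|\le H$, and let $T\ge T_0^2$. There is an instance satisfying (1) with $v=(2L+H)^p$ on which
$$\mathrm E[R(T)]\ge c_\epsilon\,\kappa\,d^{\frac12+\frac1q}(\ln T)^{\frac1q}T^{\frac1p}.$$

**Remark:** For $T\ge T_0^2$ and fixed $v\ge(2L+H)^p$, Theorems 3 and 4(c) match up to a factor that depends only on $\epsilon$, $\mu$ and $v$. This is the rate stated in the abstract, and it covers the identity, logistic and exponential links. Parts (a) and (c) use history-dependent decision sets, while part (b) uses a history-dependent noise law. The guarantee for CRTM allows both.

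### 4.2 Independent Rewards

We next remove all adaptivity from the environment. The agent may then try to reach arms with large means, and the proof shows that it fails when the arms are random and not too numerous.

**Theorem 5.** There are a universal $c_1>0$ and a threshold $d_0(\epsilon)$ such that the following holds. Let $d\ge d_0(\epsilon)$, $\ d^{6q}\le K\le e^{c_1\sqrt d}$ and $T\ge T_0$. For every algorithm there is an SLB instance with $K$ fixed arms such that

$$\mathrm E[R(T)]\ge c_\epsilon\sqrt{\frac d{\ln d}}\,(\ln K)^{\frac1q}\,T^{\frac1p}.$$

All pulls are independent, and each arm has a fixed reward law with raw $p$-th moment at most $1$.

**Remark:** The previous lower bound for $K$ arms was $\widetilde\Omega((d\ln K)^{1/q}T^{1/p})$ (Tajdini et al., 2025). Theorem 5 matches their upper bound up to factors logarithmic in $d$ and $T$. Taking $K=\lfloor e^{c_1\sqrt d}\rfloor$ gives the exponent $\frac12+\frac1{2q}=\frac{1+2\epsilon}{2(1+\epsilon)}$, which exceeds the conjectured $\frac{2\epsilon}{1+\epsilon}$ exactly when $\epsilon<1/2$.

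## 5 Conclusion and Future Work

We determined the minimax regret of heavy-tailed GLB with changing decision sets and martingale noise, as a function of $d$ and $T$. GDCM attains this rate, and CRCM attains it up to logarithms at the computational cost of CRTM.

For fixed arms with i.i.d. rewards, we have not determined the optimal exponent of $d$ over all arm sets. It lies between $\max\{\frac2q,\frac12+\frac1{2q}\}$ and $\frac12+\frac1q$. It also remains to combine the optimal dimension dependence with adaptation to unknown or time-varying moments.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- N. Abe, P. Long. Associative reinforcement learning using linear probabilistic concepts. ICML, 1999.
- R. Baraniuk, M. Davenport, R. DeVore, M. Wakin. A simple proof of the restricted isometry property for random matrices. *Constr. Approx.*, 2008.
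- H. Brascamp, E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.
- S. Brazitikos, A. Giannopoulos, P. Valettas, B.-H. Vritsiou. *Geometry of Isotropic Convex Bodies*. AMS, 2014.
- S. Bubeck, N. Cesa-Bianchi, G. Lugosi. Bandits with heavy tail. *IEEE Trans. Inf. Theory*, 2013.
- S. Du, S. Kakade, R. Wang, L. Yang. Is a good representation sufficient for sample efficient reinforcement learning? ICLR, 2020.
- L. Faury, M. Abeille, C. Calauzènes, O. Fercoq. Improved optimistic algorithms for logistic bandits. ICML, 2020.
- S. Filippi, O. Cappé, A. Garivier, C. Szepesvári. Parametric bandits: The generalized linear case. NeurIPS, 2010.
- D. Foster, C. Gentile, M. Mohri, J. Zimmert. Adapting to misspecification in contextual bandits. NeurIPS, 2020.
- D. Foster, S. Kakade, J. Qian, A. Rakhlin. The statistical complexity of interactive decision making. arXiv:2112.13487, 2021.
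- E. Hazan, A. Agarwal, S. Kale. Logarithmic regret algorithms for online convex optimization. *Mach. Learn.*, 2007.
- J. Huang, H. Zhong, L. Wang, L. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation. arXiv:2306.06836, 2023.
- K.-S. Jun, A. Bhargava, R. Nowak, R. Willett. Scalable generalized linear bandits: Online computation and hashing. NeurIPS, 2017.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.
- T. Lattimore. A lower bound for linear and kernel regression with adaptive covariates. COLT, 2023.
- T. Lattimore, C. Szepesvári, G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. ICML, 2020.
- Y. Li, Y. Wang, Y. Zhou. Nearly minimax-optimal regret for linearly parameterized bandits. COLT, 2019.
- A. M. Medina, S. Yang. No-regret algorithms for heavy-tailed linear bandits. ICML, 2016.
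- D. Russo, J. Zou. Controlling bias in adaptive data analysis using information theory. AISTATS, 2016.
- H. Shao, X. Yu, I. King, M. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS, 2018.
- A. Tajdini, J. Scarlett, K. Jamieson. Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775, 2025.
- N. Tani, F. Futami. Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596, 2026.
- J. Wang, Y.-J. Zhang, P. Zhao, Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. arXiv:2503.00419, 2025.
- B. Xue, Y. Wang, Y. Wan, J. Yi, L. Zhang. Efficient algorithms for generalized linear bandits with heavy-tailed rewards. NeurIPS, 2023.
- L. Zhang, T. Yang, R. Jin, Y. Xiao, Z.-H. Zhou. Online stochastic linear optimization under one-bit feedback. ICML, 2016.
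- T. Zheng, T. Wu, Z.-H. Zhou, K. Liu. Nonlinear bandit. arXiv:2607.07304, 2026.
- Y. Zhu, D. Foster, J. Langford, P. Mineiro. Contextual bandits with large action spaces: Made practical. ICML, 2022.

---

# Supplementary Material

## A Proof of Theorem 1

We first derive a one-step inequality for ONS and then control the clipped noise. Write $\mathrm E_t=\mathrm E[\,\cdot\mid\mathcal G_{t-1}]$ and

$$W_t=\|\hat\theta_t-\theta_*\|_{V_t}^2,\qquad a_t=\bar x_t^\top(\hat\theta_t-\theta_*),\qquad\xi_t=\tilde y_t-\mu(x_t^\top\theta_*).$$

Note that $\kappa|\alpha_t|\le|a_t|\le\beta_t\sqrt{W_t}$, that $W_1\le U^2$, and that $\ell,\Lambda\in[1,N]$.

### A.1 One Step of ONS

By (3), $2S\omega(z)\le\mu(S)-\mu(-S)\le2U$. Hence $\kappa S\le U$, $\ \|\bar x_t\|\le U/S$ and $\beta_t\le1$. The determinant argument of Abbasi-Yadkori et al. (2011) gives

$$\sum_{t=1}^T\beta_t^2\le2\sum_{t=1}^T\ln(1+\beta_t^2)=2\ln\frac{\det V_{T+1}}{\det V_1}\le\Lambda.\tag{5}$$

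**Lemma 1.** Let $Z_t=2\xi_ta_t+2\xi_t^2\beta_t^2$. For every $t\le T$,

$$W_{t+1}+\sum_{\tau\le t}a_\tau^2\le\tfrac94B^2+\sum_{\tau\le t}Z_\tau.$$

**Proof.** Let $D_t=\mu(x_t^\top\hat\theta_t)-\mu(x_t^\top\theta_*)$. The point $\hat\theta_{t+1}$ is the projection of $\hat\theta_t-(D_t-\xi_t)V_{t+1}^{-1}\bar x_t$, in the norm of $V_{t+1}$, onto a convex set containing $\theta_*$. Therefore

$$W_{t+1}\le W_t+a_t^2-2(D_t-\xi_t)a_t+(D_t-\xi_t)^2\beta_t^2.$$

Condition (3) gives $D_ta_t\ge a_t^2$, and $|D_t|\le2U$. So $W_{t+1}\le W_t-a_t^2+8U^2\beta_t^2+Z_t$. Sum this inequality, and use (5) together with $U^2+8U^2\Lambda\le9U^2\Lambda\le\frac94B^2$. $\square$

### A.2 The Clipped Noise

**Lemma 2.** Let $b_t=|\mathrm E_t\xi_t|$. Then

$$\sum_{t=1}^Tb_t^2\le2B^2,\qquad\mathrm E_t\xi_t^2\le\frac{B^2}N,\qquad|\xi_t|\beta_t\le\frac B\ell.$$

**Proof.** Since the mean reward lies in $[-U,U]$,

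$$|\xi_t-\eta_t|\le|\eta_t|\,\mathbb I\{|\eta_t|>h_t\},\qquad|\xi_t|\le\min\{|\eta_t|,h_t\}+2U.$$

Recall that $v=h^pN/T$. The first inequality gives

$$b_t^2\le v^2h_t^{-2\epsilon}\le(hN/T)^2(1+T\beta_t^2/\Lambda).$$

By (5), these terms sum to at most $2h^2N^2/T\le2B^2$. The second inequality gives

$$(\mathrm E_t\xi_t^2)^{1/2}\le(vh^{1-\epsilon})^{1/2}+2U=h\sqrt{N/T}+2U\le B/\sqrt N$$

and $|\xi_t|\beta_t\le h\sqrt{\Lambda/T}+2U=B\sqrt\Lambda/N\le B/\ell$. $\square$

We now prove the theorem. By Lemma 2 and $2b_t|a_t|\le a_t^2/4+4b_t^2$,

$$\mathrm E_tZ_t\le\tfrac14a_t^2+4b_t^2+2B^2\beta_t^2/N.\tag{6}$$

Taking expectations in Lemma 1 gives $\frac34\mathrm E\sum_ta_t^2\le(\frac94+8+2)B^2$. This proves the bound in expectation.

For the other bound, let $\nu=\ell/(32B^2)$ and $I_t=\mathbb I\{W_t\le49B^2\}$, which is $\mathcal G_{t-1}$-measurable. Lemma 2 gives $I_t|Z_t|\le14B^2/\ell+2B^2/\ell^2\le1/\nu$, and

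$$\nu\,\mathrm E_tZ_t^2\le8\nu\Big(a_t^2+\frac{B^2\beta_t^2}{\ell^2}\Big)\frac{B^2}N\le\frac{a_t^2}4+\frac{B^2\beta_t^2}{4N}.\tag{7}$$

Since $e^z\le1+z+z^2$ for $z\le1$, the process

$$\exp\Big(\sum_{\tau\le t}I_\tau\big(\nu Z_\tau-\nu\mathrm E_\tau Z_\tau-\nu^2\mathrm E_\tau Z_\tau^2\big)\Big)$$

is a nonnegative supermartingale. By Ville's inequality, it stays below $e^\ell$ with probability at least $1-\delta/3$. On that event, (5)–(7) and Lemma 2 give, for all $t\le T$,

$$\sum_{\tau\le t}I_\tau Z_\tau\le\tfrac12\sum_{\tau\le t}a_\tau^2+\big(8+\tfrac94+32\big)B^2.$$

We have $I_1=1$. If $I_1=\dots=I_t=1$, Lemma 1 yields $W_{t+1}+\frac12\sum_{\tau\le t}a_\tau^2\le44.5B^2$, so $I_{t+1}=1$. Induction completes the proof. $\square$

## B Proof of Theorem 2

Work on the event of Theorem 1. Let $z_t=x_t^\top\hat\theta_t$ and $w_t=7B\|x_t\|_{V_t^{-1}}=7B\beta_t/\omega(z_t)$. The confidence region and the choice of $x_t$ imply

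$$z_t-w_t\le x_t^\top\theta_*\le\tilde x_t^\top\theta_*\le z_t+w_t.$$

The regret of round $t$ is thus at most $2Lw_t\le14LB\beta_t/\kappa$. By (5), $\sum_t\beta_t\le\sqrt{\Lambda T}$, which gives the first bound.

If $|\mu''|\le M\mu'$, then $\mu'(z')\ge\mu'(z)e^{-M|z'-z|}$. Integrating and using $(1-e^{-s})/s\ge1/(1+s)$ shows that every secant slope from $z$ is at least $\mu'(z)/(1+2MS)$. So (3) holds. Since $|\mu''|\le ML$, the regret of round $t$ is at most

$$2w_t\big(\mu'(z_t)+MLw_t\big)\le14(1+2MS)B\beta_t+98MLB^2\beta_t^2/\kappa^2.$$

Summing with (5) gives the second bound. $\square$

## C Proof of Theorem 3

Let $\rho_t=(\tilde x_t-x_t)^\top\theta_*\in[0,2S]$, so that $R(T)\le L\sum_t\rho_t$. Let $\mathrm E'_t$ denote expectation given the past and $\mathcal D_t$, before $x_t$ is drawn, and put $\sigma_t^2=\mathrm E'_t\alpha_t^2$. The following lemma is the argument of Foster et al. (2021), included for completeness.

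**Lemma 3.** $\mathrm E'_t\rho_t\le3r+d\sigma_t^2/(2r)$.

**Proof.** With $w=\theta_*-\hat\theta_t$, we have

$$\rho_t=G_t(x_t)-G_t(\tilde x_t)+\tilde x_t^\top w+\alpha_t.$$

The acceptance rule and $G_t(\hat x_t)=0$ give $\mathrm E'_tG_t(x_t)\le r$. The same rule shows that $\sigma_t^2$ is at least the design average of $(x^\top w)^2/(1+G_t(x)/r)$. By (4),

$$|\tilde x_t^\top w|\le\sqrt{(r+G_t(\tilde x_t))\,d\sigma_t^2/r}\le r+G_t(\tilde x_t)+d\sigma_t^2/(4r).$$

Finally, $\mathrm E'_t\alpha_t\le\sigma_t\le r+\sigma_t^2/(4r)$. Adding the three bounds proves the lemma. $\square$

Substituting the value of $r$ gives

$$\sum_t\mathrm E'_t\rho_t\le\frac{B\sqrt{dT}}\kappa\Big(18+\frac{\kappa^2\sum_t\sigma_t^2}{12B^2}\Big).\tag{8}$$

Theorem 1 gives $\kappa^2\mathrm E\sum_t\sigma_t^2\le17B^2$, and the bound in expectation follows.

For the high-probability bound, note that $4\kappa^2S^2\ell\le4U^2\ell\le B^2$. The variable $X_t=\alpha_t^2/(4S^2)$ lies in $[0,1]$, so $\mathrm E'_te^{-X_t}\le e^{-\mathrm E'_tX_t/2}$. By Markov's inequality, with probability at least $1-\delta/3$,

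$$\sum_t\sigma_t^2\le2\sum_t\alpha_t^2+8S^2\ell.$$

On the event of Theorem 1, the right side is at most $198B^2/\kappa^2$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta/3$,

$$\sum_t(\rho_t-\mathrm E'_t\rho_t)\le S\sqrt{2T\ell}\le B\sqrt T/\kappa.$$

On these three events, (8) gives $\sum_t\rho_t\le(18+16.5+1)B\sqrt{dT}/\kappa$. $\square$

## D Proof of Theorem 4

We use two classical facts about log-concave distributions.

**Fact 1** (Borell's lemma; Brazitikos et al., 2014, Theorem 2.4.6). There is a universal $C_0\ge1$ such that $(\mathrm Ef(X)^s)^{1/s}\le C_0s\,\mathrm Ef(X)$ for every log-concave random vector $X$, every seminorm $f$ and every $s\ge1$.

**Fact 2** (Brascamp and Lieb, 1976). If the density of $X$ is $e^{-\|w\|^2/(2\sigma^2)}$ times a log-concave function of $w$, then $\mathrm{Cov}(X)\preceq\sigma^2I_d$. Applying this to all exponential tilts of $X$ gives $\mathrm Ee^{x^\top(X-\mathrm EX)}\le e^{\sigma^2\|x\|^2/2}$ for every $x$.

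### D.1 Rewards with Log-concave Likelihoods

Let $\Delta\le1/2$ be the reciprocal of an integer. For integers $0<|j|\le1/\Delta$, let $Q_j$ put mass $|j\Delta|^q$ at $z_j=\mathrm{sign}(j)|j\Delta|^{-1/\epsilon}$ and its remaining mass at $0$. Let $Q_0$ be the point mass at $0$. For $m\in[-1,1]$, define

$$P_m=\sum_j\varphi_j(m)Q_j,\qquad\varphi_j(m)=\max\{0,1-|m/\Delta-j|\}.$$

**Lemma 4.** The law $P_m$ has mean $m$ and raw $p$-th moment at most $1$. For each outcome $y$, the function $m\mapsto P_m(y)$ is log-concave on $[-1,1]$.

**Proof.** Since $q-1/\epsilon=1$ and $q=p/\epsilon$, the law $Q_j$ has mean $j\Delta$ and $p$-th moment at most $1$. The weights sum to one and satisfy $\sum_j\varphi_j(m)j\Delta=m$, which proves the first claim.

The points $z_j$ are distinct, so $P_m(z_j)=|j\Delta|^q\varphi_j(m)$. This function is concave on the interval where it is positive. Also, $P_m(0)$ is the piecewise linear interpolant of the concave function $1-|m|^q$, so it is concave. $\square$

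Write $\mathrm I(\cdot\,;\cdot)$ for mutual information, and set $A_q=4+(q+1)(1+C_0(q+1))^{q+1}$.

**Lemma 5.** Let $m\in[-1,1]$ be a linear function of a log-concave random vector, with $\mathrm Em^2\le\Delta^2$. If $y\sim P_m$ given $m$, then $\mathrm I(m;y)\le A_q\Delta^q$.

**Proof.** Let $Q$ put mass $\Delta^q2^{-|j|}$ at each $z_j$ and its remaining mass at $0$. Then $Q(0)\ge1-2\Delta^q\ge e^{-4\Delta^q}$. For $j\ne0$,

$$\mathrm{KL}(Q_j\|Q)\le|j\Delta|^q\ln(|j|^q2^{|j|})+4\Delta^q\le\Delta^q\big((q+1)|j|^{q+1}+4\big),$$

and the final bound also holds for $j=0$. If $\varphi_j(m)>0$, then $|j|\le1+|m|/\Delta$. By convexity of relative entropy,

$$\mathrm I(m;y)\le\mathrm E\,\mathrm{KL}(P_m\|Q)\le\Delta^q\big(4+(q+1)\mathrm E(1+|m|/\Delta)^{q+1}\big).$$

Minkowski's inequality and Fact 1 finish the proof. $\square$

Fix $c>0$, depending only on $q$, such that

$$2c^2\le e^{-16},\qquad A_qc^q\le\frac1{25q},\qquad4(2qC_0c)^{2q}\le(32C_0)^{-2}.\tag{9}$$

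In each part below, we draw $\theta_*$ from a prior and bound the average regret. Some value of $\theta_*$ then attains the bound. The environments are defined without reference to the algorithm, so we may condition on its random seed and assume it is deterministic. Let $\mathcal H_t$ be the history of arms and rewards before round $t$.

### D.2 Changing Decision Sets

We prove part (a). Put $n=T/T_0\ge1$, and define

$$\Delta_0=c\Big(\frac{d\ln(en)}T\Big)^{1/q},\qquad\Delta=\frac1{\lceil1/\Delta_0\rceil},\qquad\Gamma=\ln\frac1{d\Delta^2}.$$

Since $\ln(en)\le2\sqrt n$, we have $d\Delta_0^2=c^2(\ln(en)/n)^{2/q}\le2c^2n^{-1/q}$. Hence $\Delta\in[\Delta_0/2,\Delta_0]$, and (9) gives

$$\Gamma\ge16+\frac{\ln n}q,\qquad TA_q\Delta^q\le\frac{d\ln(en)}{25q}\le\frac{d\Gamma}{16}.\tag{10}$$

**The instance.** Draw $\theta_*$ uniformly from $[-d^{-1/2},d^{-1/2}]^d$, and let $y_t\sim P_{x_t^\top\theta_*}$. On this cube, the posterior density given $\mathcal H_t$ is proportional to $\prod_{\tau<t}P_{x_\tau^\top\theta}(y_\tau)$. It is log-concave by Lemma 4. Let $\bar\theta_t$ and $\Sigma_t\succ0$ be its mean and covariance, and offer

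$$\mathcal D_t=\{x:\ \|x\|\le1,\ \ x^\top\bar\theta_t=0,\ \ x^\top\Sigma_tx\le\Delta^2\}.\tag{11}$$

On histories where the posterior is undefined, which have probability zero, offer $\{0\}$.

**Most posterior eigenvalues stay large.** Every $x\in\mathcal D_t$ has $\mathrm E[(x^\top\theta_*)^2\mid\mathcal H_t]\le\Delta^2$. Lemma 5, the chain rule and (10) give $\mathrm I(\theta_*;\mathcal H_t)\le d\Gamma/16$.

Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Sigma_t$, and let $k_t$ count those below $\Delta^2$. Since $\sum_i\lambda_i\le1$ and $\ln z\le z/e$,

$$\sum_i\ln(d\lambda_i)\le-k_t\Gamma+d/e.$$

The prior has differential entropy $\frac d2\ln(4/d)$, and the posterior has entropy at most $\frac12\ln\det(2\pi e\Sigma_t)$. Therefore

$$\mathrm I(\theta_*;\mathcal H_t)\ge\frac\Gamma2\mathrm Ek_t-\frac d2\ln\frac{\pi e}2-\frac d{2e}\ge\frac\Gamma2\mathrm Ek_t-d.$$

Comparing the two bounds and using $\Gamma\ge16$ gives $\mathrm Ek_t\le d/4$.

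**The regret.** By (11), the agent's conditional expected reward is zero. It remains to bound the reward of the best arm.

Intersect the span of the eigenvectors with $\lambda_i\ge\Delta^2$ with $\bar\theta_t^\perp$. This subspace has dimension $d_t\ge d-1-k_t$, and on it $x^\top\Sigma_tx\le\Delta^2$ implies $\|x\|\le1$. Let $e_1,\dots,e_{d_t}$ be a basis of it that is orthonormal with respect to $\Sigma_t$. Then

$$\max_{x\in\mathcal D_t}x^\top\theta_*\ge\Delta f(\theta_*),\qquad f(\theta)=\Big(\sum_i(e_i^\top\theta)^2\Big)^{1/2}.$$

Because $e_i^\top\bar\theta_t=0$, we have $\mathrm E[f(\theta_*)^2\mid\mathcal H_t]=d_t$. Fact 1 gives

$$\mathrm E[f(\theta_*)\mid\mathcal H_t]\ge\frac{\sqrt{d_t}}{2C_0}\ge\frac{d_t}{2C_0\sqrt d}.$$

Since $\mathrm Ed_t\ge3d/4-1\ge d/4$, we conclude that

$$\mathrm E[R(T)]\ge\frac{T\Delta\sqrt d}{8C_0}.\tag{12}$$

Substituting $\Delta\ge\Delta_0/2$ proves part (a). $\square$

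### D.3 The Unit Ball

For part (b), take $\Delta_0=c(d/T)^{1/q}\le c/\sqrt d$ and $\Delta=1/\lceil1/\Delta_0\rceil$. Draw $\theta_*$ from $\mathcal N(0,\Delta^2I_d)$ conditioned on $[-\Delta,\Delta]^d$, so that $\|\theta_*\|\le1/2$. Let $\bar\theta_t$ be the posterior mean given $\mathcal H_t$, taken to be zero where it is undefined. Define the rewards recursively by

$$m_t=x_t^\top(\theta_*-\bar\theta_t),\qquad Y_t\sim P_{m_t},\qquad y_t=x_t^\top\bar\theta_t+Y_t.$$

Here $|m_t|\le1$. For each fixed $\theta_*$, the noise $\eta_t=Y_t-m_t$ satisfies (1) with $v=4$.

By Lemma 4, every posterior satisfies the hypothesis of Fact 2 with $\sigma=\Delta$. Hence $\mathrm E[m_t^2\mid\mathcal H_t]\le\Delta^2$. Lemma 5 and (9) give

$$\mathrm I(\theta_*;\mathcal H_t)\le TA_q\Delta^q\le d/50.$$

As in Russo and Zou (2016), combine the Donsker–Varadhan inequality with Fact 2 for the prior. For every $s>0$,

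$$s\,\mathrm E[x_t^\top\theta_*]\le\mathrm I(\theta_*;\mathcal H_t)+s^2\Delta^2/2.$$

Optimizing over $s$ gives $\mathrm E[x_t^\top\theta_*]\le0.2\Delta\sqrt d$. The best arm has expected reward

$$\mathrm E\|\theta_*\|\ge\sqrt d\,\mathrm E|\theta_{*,1}|\ge(1-e^{-1/2})\Delta\sqrt d\ge0.3\Delta\sqrt d.$$

Thus $\mathrm E[R(T)]\ge0.1T\Delta\sqrt d$, which proves part (b). $\square$

### D.4 General Link Functions

For part (c), use the prior and $\Delta$ of Section D.2. The remainder $g(m)=\mu(m)-\mu(0)-\mu'(0)m$ satisfies $|g(m)|\le Hm^2/2$. With $m_t=x_t^\top\theta_*$, set

$$y_t=\mu(0)+\mu'(0)Y_t+Y_t',\qquad Y_t\sim P_{m_t}.$$

Independently of $Y_t$, the correction $Y'_t$ equals $g(m_t)/|m_t|^{2q}$ with probability $|m_t|^{2q}$, and is zero otherwise. Its mean is $g(m_t)$. For $m_t\ne0$, its $p$-th moment is $|g(m_t)|^p|m_t|^{-2p}\le(H/2)^p$. By Minkowski's inequality, (1) holds with $v=(2L+H)^p$. The decision sets are given by (11), applied to the rescaled rewards $(y_\tau-\mu(0))/\mu'(0)$.

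Couple this run with the run in which all corrections are omitted. The latter is a run of an algorithm on the instance of Section D.2. Call its linear regret $R_0$. The two runs agree outside the event $F$ that some correction is nonzero, and there $R(T)\ge\kappa R_0$.

Apply Fact 1 in the linear run. Since $d^2\le\sqrt T$ and $\ln^2(eT)\le4\sqrt T$, (9) gives

$$\Pr(F)\le T(2qC_0\Delta)^{2q}\le(2qC_0c)^{2q}\,\frac{d^2\ln^2(eT)}T\le(32C_0)^{-2}.$$

By (11), the linear regret of round $t$ is at most $2\Delta\|\theta_*-\bar\theta_t\|_{\Sigma_t^{-1}}$, whose second moment is $4\Delta^2d$. So $(\mathrm ER_0^2)^{1/2}\le2T\Delta\sqrt d$. By (12) and the Cauchy–Schwarz inequality,

$$\mathrm E[R(T)]\ge\kappa\Big(\mathrm ER_0-\sqrt{\Pr(F)\,\mathrm ER_0^2}\Big)\ge\frac{\kappa T\Delta\sqrt d}{16C_0}.$$

Finally, $T\ge T_0^2$ gives $\ln(en)\ge\frac12\ln T$, which proves part (c). $\square$

## E Proof of Theorem 5

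We first analyze a query game and then reduce the bandit problem to it. Throughout, $d$ is sufficiently large in terms of $\epsilon$, and

$$k=\lfloor\tfrac16\log_2K\rfloor,\qquad\zeta=\sqrt{48q\ln d/d}<2/3.$$

Call vectors $g_1,\dots,g_K\in\mathbb R^d$ *nearly orthonormal* if the Gram matrix of any $2k$ or fewer of them is within $1/3$ of the identity in operator norm.

**Fact 3** (Baraniuk et al., 2008). There is a universal $c_0>0$ such that, for large $d$ and $k\ln K\le c_0d$, independent vectors $g_1,\dots,g_K\sim\mathcal N(0,I_d/d)$ are nearly orthonormal with probability at least $3/4$.

We take $c_1=\min\{1,\sqrt{c_0}\}$. Then Fact 3 applies, and $\frac18\ln K\le k\le\sqrt d$.

### E.1 A Query Game

A *strategy* is a binary tree of depth at most $k$ in which every node has a label in $[K]$. Given a target $w\in\mathbb R^d$, a walk starts at the root. At an internal node labelled $a$, it aborts if $|g_a^\top w|>\zeta$. Otherwise it moves to child $s\in\{-1,1\}$ with probability $f(sg_a^\top w/\zeta)$, where

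$$f(z)=\tfrac12(1+z)\,\mathbb I\{|z|\le1\}.$$

If the walk reaches a leaf, it outputs the label $X$ of that leaf, and it *wins* if $|g_X^\top w|>\zeta$.

**Lemma 6.** Fix nearly orthonormal vectors, and let $w\sim\mathcal N(0,I_d/d)$. Every strategy wins with probability at most $d^{-q}$.

**Proof.** We ignore nodes that are reached with probability zero. Let $\bar w_\nu$ be the mean of $w$ given that node $\nu$ is reached. Since $f$ is log-concave and $\|g_a\|^2\le4/3$, Fact 2 gives, for every $a$,

$$\Pr\big(|g_a^\top(w-\bar w_\nu)|>\zeta/2\ \big|\ \nu\big)\le2e^{-3d\zeta^2/32}\le2d^{-4q}.\tag{13}$$

*Few labels have a large posterior mean.* Let $\mathcal S_\nu=\{a:|g_a^\top\bar w_\nu|>\zeta/2\}$. We claim that $|\mathcal S_\nu|\le2k$. At the root, $\bar w_\nu=0$. For another node, let the columns of $G$ be the distinct vectors queried on the way to $\nu$.

The component of $w$ orthogonal to these columns is still a centered Gaussian, so $\bar w_\nu=G\gamma$ for some vector $\gamma$. The walk has not aborted, so each entry of $G^\top G\gamma$ is at most $\zeta$ in absolute value. Hence $\|\gamma\|\le\frac32\zeta\sqrt k$. If $G'$ consists of any $k$ other vectors, near orthonormality gives

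$$\|G'^\top\bar w_\nu\|\le\|\gamma\|/3\le\zeta\sqrt k/2.$$

So fewer than $k$ unqueried labels belong to $\mathcal S_\nu$, which proves the claim.

*The first time the output becomes likely.* Define

$$\mathcal L_\nu=\{a:\Pr(\text{the walk outputs }a\mid\nu)\ge d^{-2q}\},$$

so that $|\mathcal L_\nu|\le d^{2q}$. At a leaf, this list contains the leaf's label. On a winning walk, consider the first node whose list contains $X$. There are three cases.

1. That node is the root. By (13) and a union bound over its list, this has probability at most $2d^{-2q}$.
2. That node has a parent $\nu$, and $X\in\mathcal S_\nu$. Then $X\in\mathcal S_\nu\setminus\mathcal L_\nu$. Given that $\nu$ is reached, this has probability at most $2kd^{-2q}$.
3. That node has a parent $\nu$, and $X\notin\mathcal S_\nu$. Then $|g_X^\top(w-\bar w_\nu)|>\zeta/2$, and $X$ belongs to the list of one of the two children of $\nu$. These lists are fixed sets. By (13), given that $\nu$ is reached, this has probability at most $4d^{-2q}$.

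A walk visits at most $k$ internal nodes. The winning probability is therefore at most $(2+2k^2+4k)d^{-2q}\le8d^{1-2q}\le d^{-q}$. $\square$

The next lemma replaces the Gaussian target by one of the vectors themselves.

**Lemma 7.** There are nearly orthonormal $g_1,\dots,g_K$ such that, for $w=g_J$ with $J$ uniform on $[K]$, every strategy wins with probability at most $3d^{-q}$.

**Proof.** Draw the vectors as in Fact 3. Consider a path with queries $a_1,\dots,a_i$, signs $s_1,\dots,s_i$ and output $a_0$, where $i\le k$. Given $w$, the probability of following this path and winning is

$$\psi(w)=\mathbb I\{|g_{a_0}^\top w|>\zeta\}\prod_{l=1}^if(s_lg_{a_l}^\top w/\zeta)\in[0,1].$$

Condition on the at most $k+1$ vectors named in the path, and apply Hoeffding's inequality to the others. With probability at least $1-e^{-2K^{1/3}}$,

$$\frac1K\sum_{j=1}^K\psi(g_j)\le\mathrm E_{w\sim\mathcal N(0,I_d/d)}\psi(w)+K^{-1/3}+\frac{k+1}K.\tag{14}$$

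There are at most $(2K)^{k+1}=e^{O(\ln^2K)}$ paths. So some nearly orthonormal family satisfies (14) for all paths simultaneously.

For any strategy, sum (14) over its at most $2^k\le K^{1/6}$ leaves. By Lemma 6 and $K\ge d^{6q}$, the winning probability is at most $d^{-q}+2K^{-1/6}\le3d^{-q}$. $\square$

### E.2 From the Game to Regret

Take the vectors of Lemma 7, and set

$$b=\Big(\frac k{8T}\Big)^{1/q},\qquad\Delta=\frac b\zeta.$$

Since $T\ge T_0$, we have $b\le d^{-1/2}$ and $\Delta\le1/3$. The arms are $g_a/2$ for $a\in[K]$, and $\theta_*=2\Delta g_J$ with $J$ uniform. All these vectors lie in the unit ball. Arm $a$ has mean $m_a=\Delta g_a^\top g_J$, so

$$m_J\in[2\Delta/3,4\Delta/3],\qquad|m_a|\le\Delta/3\quad\text{for }a\ne J.$$

**The rewards.** Let $\chi_1,\dots,\chi_T$ be independent and uniform on $[0,1]$. Call round $t$ a *query round* if $\chi_t\le b^q$, and *active* if $\chi_t\le(2\Delta)^q$. Every query round is active. If the arm played has mean $m$, its reward is generated as follows.

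- If $|m|\le b$, then in a query round the reward is $\pm b^{-1/\epsilon}$ with probabilities $(1\pm m/b)/2$. In other rounds it is zero.
- If $|m|>b$, then in an active round the reward is $m/(2\Delta)^q$. In other rounds it is zero.

Both laws have mean $m$. Their $p$-th moments are $1$ and $(|m|/(2\Delta))^p\le1$, respectively. Given $J$, each arm has a fixed law and the pulls are independent.

The expected number of query rounds is $k/8$. The expected number of active rounds is $(2/\zeta)^qk/8\le kd^{q/2}/8$. By Markov's inequality, with probability at least $3/4$ there are at most $k$ query rounds and at most $kd^{q/2}$ active rounds. Condition on such a sequence $(\chi_t)$ and on the algorithm's seed. The index $J$ is still uniform.

**The reduction.** Call a round a *hit* if the arm played has $|m|>b$. Let $F_t$ be the event that round $t$ is a hit and no earlier active round is a hit.

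Simulate the algorithm up to round $t$, giving it reward zero outside query rounds and branching on the rewards $\pm b^{-1/\epsilon}$ in query rounds. Label each internal node by the arm of its query round, and each leaf by the arm of round $t$. This defines a strategy that does not depend on $J$.

Couple its walk for $w=g_J$ with the signs of the real rewards. On $F_t$, the real run agrees with the simulation, the walk does not abort, and it wins. Lemma 7 therefore bounds the conditional probability of $F_t$ by $3d^{-q}$.

Playing arm $J$ is a hit, because $\zeta<2/3$. So if arm $J$ is played in round $t$, then $F_\tau$ occurs for $\tau=t$ or for some active $\tau<t$. Removing the conditioning,

$$\Pr(\text{arm }J\text{ is played in round }t)\le\tfrac14+3(kd^{q/2}+1)d^{-q}\le\tfrac14+6d^{-1/2}\le\tfrac12.$$

Every other arm has gap at least $\Delta/3$. Hence

$$\mathrm E[R(T)]\ge\frac{T\Delta}6=\frac1{6\zeta}\Big(\frac k8\Big)^{1/q}T^{1/p}\ge c_\epsilon\sqrt{\frac d{\ln d}}\,(\ln K)^{1/q}\,T^{1/p}.$$

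This is an average over $J$, so the bound holds for some fixed $J$. $\square$
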